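# On the Distance between Fair Monotone Boolean Functions and the Majority Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Amano and Maruoka, conjectured by Blum, Burch and Langford, that no fair monotone Boolean function is farther from the majority function than a single variable is.

The original proof rests on the Kruskal-Katona theorem. We observe that the difference between the two distances is exactly the inner product of two monotone functions, one of which has mean zero. It is therefore nonnegative by Harris's inequality, whose proof takes a few lines and is included. Nothing else is used.

The same identity shows that the single variables are the only extremal functions, which answers a question in the paper of Amano and Maruoka. It also extends the theorem to weighted majority functions.

*Key words:* monotone Boolean functions, majority function, Harris's inequality, weak learning

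## 1 Introduction

A real valued function $f$ on $\{0,1\}^n$ is *monotone* if changing an input bit from 0 to 1 never decreases its value. A Boolean function is *fair* if it has equally many zeros and ones. The majority function is positively correlated with every fair monotone Boolean function, so it can serve as a weak hypothesis for all of them under the uniform distribution. The question is how small the correlation can be.

Blum, Burch and Langford [3] showed that the error of this hypothesis is at most $1/2-0.1/\sqrt n$, and built a learning algorithm on that bound. They conjectured that the worst target is a single variable. Amano and Maruoka [1, Theorem 1] proved the conjecture from Lovász's version of the Kruskal-Katona theorem, for which Keevash [9] later found a short inductive proof. Amano and Tarui [2] generalized the result to every threshold and to monotone functions with any prescribed number of zeros. O'Donnell and Wimmer [11] showed that the error drops to $1/2-\Omega(\log n/\sqrt n)$ if the variables are also allowed as hypotheses.

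Recently, Chang, Liu and Liu [4] proved a spectral correlation inequality that settles Chvátal's conjecture, and Ellis, Filmus and Friedgut [5] simplified their method. For odd $n$, the theorem of Amano and Maruoka follows from [4, Theorem 1.2]. For even $n$, that inequality bounds the harmonic mean of two correlations rather than each of them.

In the first part of this paper, we prove the theorem of Amano and Maruoka for all $n$, with the exact bound. We count the errors of the majority function on each pair of inputs that differ in the first bit, and apply Harris's inequality [8] once to the total. The proof needs no estimate on shadows, no comparison between successive levels of the cube, and no Fourier analysis or linear algebra.

In the second part, we use the same count to determine the extremal functions and to treat weighted majorities. The other result of [1], on influences and average sensitivity, is independent of the conjecture and is not considered here.

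## 2 Proof of the Bound on the Distance

For a binary vector $x$, let $\|x\|$ be the sum of its bits. We write $\sharp S$ for the size of a set $S$, and $E$ for the mean under the uniform distribution. The *distance* between Boolean functions $f$ and $h$ is
$$d(f,h)=\sharp\{x\mid f(x)\ne h(x)\}.$$
Throughout, $n\ge1$ and $t=\lfloor n/2\rfloor$. The majority function $\mathrm{MAJ}_n$ equals 1 when $\|x\|>t$ and 0 otherwise.

**Theorem 1 (Amano, Maruoka [1])** *Every fair monotone function $f:\{0,1\}^n\to\{0,1\}$ satisfies*
$$d(f,\mathrm{MAJ}_n)\le d(x_1,\mathrm{MAJ}_n)=2^{n-1}-\binom{n-1}{t}.$$

The proof in [1] compares $f$ with $x_1$ level by level. By the Kruskal-Katona theorem, once $f$ has as many ones as $x_1$ on some level $k\geq 1$, the same holds on all higher levels. Fairness turns this into bounds on sums over levels, and these are inserted into a count of the errors, split according to the first bit. We keep only the splitting. Our one tool is the following classical lemma, given with its standard proof.

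**Lemma 2 (Harris [8], Kleitman [10])** *If $u,g:\{0,1\}^m\to\mathbb R$ are monotone, then $E[ug]\ge E[u]\,E[g]$.*

**PROOF.** We use induction on $m$, the case $m=0$ being trivial. Fix one variable to 0 and to 1 to obtain $u_0\le u_1$ and $g_0\le g_1$. Then
$$\frac{u_0g_0+u_1g_1}{2}=\frac{u_0+u_1}{2}\cdot\frac{g_0+g_1}{2}+\frac{(u_1-u_0)(g_1-g_0)}{4}. \tag{1}$$
The left side has mean $E[ug]$. The first term on the right has mean at least $E[u]\,E[g]$ by induction, and the second is nonnegative. $\square$

**PROOF. (of Theorem 1)** For $y\in\{0,1\}^{n-1}$, define
$$u(y)=f(0y)+f(1y)-1,\qquad 
g(y)=\begin{cases}-1&\text{if }\|y\|<t,\\ -u(y)&\text{if }\|y\|=t,\\ 1&\text{if }\|y\|>t.\end{cases}$$
Since $f$ is monotone and fair, $u$ is monotone and $E[u]=0$. The function $g$ is also monotone, because its values lie in $[-1,1]$ and no two distinct vectors with $\|y\|=t$ are comparable.

Now count the disagreements between $f$ and $\mathrm{MAJ}_n$ on the two inputs $0y$ and $1y$.

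- If $\|y\|<t$, the majority takes the values $0,0$, so the count is $1+u(y)$.
- If $\|y\|>t$, it takes the values $1,1$, so the count is $1-u(y)$.
- If $\|y\|=t$, it takes the values $0,1$. The count is 0 if $f(0y)<f(1y)$ and 1 if $f(0y)=f(1y)$, so it is $u(y)^2$.

Thus the count is $1-u(y)g(y)$ in the first two cases and $-u(y)g(y)$ in the third. Summing over $y$ gives
$$d(f,\mathrm{MAJ}_n)=2^{n-1}-\binom{n-1}{t}-\sum_y u(y)g(y). \tag{2}$$
The last sum is nonnegative by Lemma 2. It vanishes for $f=x_1$, since then $u=0$. $\square$

**Remark:** Applying Harris's inequality to a monotone function built from $f$ itself has a precedent in reliability theory. Esary and Proschan [6] derived the Moore-Shannon inequality from the monotonicity of $\|x\|-f(x)$. Our $g$ is a truncated relative of that function in one dimension fewer, chosen so that (2) is exact.

## 3 Extremal Functions and Weighted Majority Functions

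The proof of Theorem 1 is complete, and we now draw two further consequences from it. In [1, Section 4], it is asked whether any function other than a single variable attains the bound. By (2), this is a question about equality in Lemma 2, for which we use the following well known fact.

**Lemma 3** *If $u$ and $g$ in Lemma 2 depend on a common variable, then $E[ug]>E[u]\,E[g]$.*

**PROOF.** The proof of Lemma 2 averages out the variables one at a time, in any order. Leave the common variable to the last step. At that step, $u_1-u_0$ is the mean increment of the original function $u$ in this variable. The increments are nonnegative and not all zero, so $u_1-u_0>0$. Likewise $g_1-g_0>0$, and the last term of (1) is positive. $\square$

**Theorem 4** *Equality holds in Theorem 1 if and only if $f$ is one of $x_1,\dots,x_n$.*

**PROOF.** Every variable gives equality by symmetry. For $n\le2$ there are no other fair monotone functions. So let $n\ge3$, which implies $1\le t\le n-2$, and suppose that $f$ gives equality. Then $E[ug]=0=E[u]\,E[g]$ by (2).

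If $u$ is identically zero, then $f=x_1$. Otherwise $u$ is not constant, since its mean is zero. Write $y=(y_2,\dots,y_n)$, and let $y_j$ be any variable on which $u$ depends. By Lemma 3, flipping $y_j$ never changes $g$.

Take $y$ with $\|y\|=t$. If $y_j=1$, the flip leads below level $t$, so $g(y)=-1$. If $y_j=0$, it leads above level $t$, so $g(y)=1$. Hence
$$u(y)=2y_j-1\qquad\text{whenever }\|y\|=t. \tag{3}$$

As $1\le t\le n-2$, any two distinct coordinates differ at some vector of level $t$. So (3) can hold for only one $j$, and $u$ depends on $y_j$ alone. Both values of $y_j$ occur on level $t$, and therefore $u(y)=2y_j-1$ for all $y$. This says that $f(0y)=f(1y)=y_j$, that is, $f=x_j$. $\square$

The proof of Theorem 1 does not use the symmetry of the majority function. It needs only that the vectors $y$ at which the first bit matters form an *antichain*, meaning that no two of them are comparable.

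**Theorem 5** *Let $h$ be a monotone Boolean function of $n$ variables such that $P=\{y\mid h(0y)<h(1y)\}$ is an antichain. Then every fair monotone Boolean function $f$ of $n$ variables satisfies*
$$d(f,h)\le d(x_1,h)=2^{n-1}-\sharp P.$$

**PROOF.** Define $u$ as before. Put $g(y)=-1$ if $h(1y)=0$, put $g(y)=1$ if $h(0y)=1$, and put $g(y)=-u(y)$ on the remaining set, which is $P$.

Suppose that $y<y'$ and $g(y)>g(y')$. Then $g(y)\ne-1$ and $g(y')\ne1$, so $h(1y)=1$ and $h(0y')=0$. The monotonicity of $h$ now puts both $y$ and $y'$ in $P$, a contradiction. Thus $g$ is monotone.

The three cases in the proof of Theorem 1 give
$$d(f,h)=2^{n-1}-\sharp P-\sum_y u(y)g(y).$$
The sum is nonnegative by Lemma 2, and it is zero for $f=x_1$. $\square$

**Corollary 6** *Let $0<w_1\le\dots\le w_n$ and $\theta\in\mathbb R$, and let $h(x)=1$ exactly when $\sum_i w_ix_i>\theta$. Then $x_1$ has the maximum distance from $h$ among all fair monotone Boolean functions.*

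**PROOF.** Here $P=\{y\mid \theta-w_1<\sum_{i\ge2}w_iy_i\le\theta\}$. Raising a bit of $y$ increases the sum by at least $w_1$, so $P$ is an antichain. $\square$

**Remark:** View the zeros of $h$ as a family of subsets of $\{1,\dots,n\}$. The hypothesis of Theorem 5 says that this family is closed under replacing an element by the element 1. This is the condition under which Snevily [12] proved Chvátal's conjecture. His theorem is the case of Theorem 5 in which the ones of $f$ form a maximal intersecting family.

## 4 Concluding Remarks

We have derived the theorem of Amano and Maruoka, together with its equality case, from the identity (2) and Harris's inequality. Fairness enters the bound only through $E[u]=0$. We do not recover the exact result of Amano and Tarui [2] for an arbitrary number of zeros.

Some hypothesis on $h$ is needed in Theorem 5, as shown by an example of Friedgut, Kahn, Kalai and Keller [7, Section 7]. It would be interesting to characterize the monotone functions $h$ for which a single variable is a farthest fair monotone function. One may also ask whether a lower bound on the sum in (2), for functions with small influences, leads to a shorter proof of the theorem of O'Donnell and Wimmer [11].
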